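\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{{\bf E}\,}
\newcommand{\R}{{\bf R}}
\newcommand{\e}{\varepsilon}
\newcommand{\A}{{\mathcal A}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\cqfd}{\hfill$\blacksquare$\medbreak}

\title{On Explicit Rudin--Shapiro Dirichlet Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We construct an explicit sequence of signs $r(n)$ with the following property. For all $2\le y\le N$, the polynomial $\sum r(n)n^{-it}$, summed over the $\Psi(N,y)$ integers $n\le N$ with no prime factor above $y$, is bounded by $C(\log N)^{14}(\pi(y)\Psi(N,y))^{1/2}$. Up to a power of $\log N$, this is the average supremum for random signs. For $y=N$ the same sequence attains the optimal order $N/\log N$. The construction extends to every non-negative multiplicative weight, with signs depending on the weight. For homogeneous polynomials of degree $m$ in $k\ge m^{40}$ variables, it gives signs whose supremum is at most $Cm^{-1/4}$ times the average for random signs. The method attaches Hadamard matrices to the vertices of an acyclic graph.
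\end{abstract}

\section{Introduction}

Let $p_1<p_2<\dots$ be the primes, $\pi(y)$ their counting function, and $P^+(n)$ the greatest prime factor of $n$, with $P^+(1)=1$. Put
$$
S(N,y)=\{1\le n\le N:\ P^+(n)\le y\},\qquad \Psi(N,y)=\#S(N,y).
$$
We look for signs $r(n)=\pm1$ that make
\begin{equation}\label{sup}
\sup_{t\in\R}\Big|\sum_{n\in S(N,y)}r(n)\,n^{-it}\Big|
\end{equation}
small. By Bohr's correspondence (see \cite{Q}), the supremum of a Dirichlet polynomial is unchanged if the numbers $p_j^{-it}$ are replaced by free variables $z_j$ in the closed unit disc. Throughout, $C$ and $c$ are positive absolute constants which may change from line to line.

For trigonometric polynomials the corresponding problem is settled by the explicit sequence of Rudin and Shapiro \cite{R}. It gives the order $N^{1/2}$, whereas random signs give $(N\log N)^{1/2}$. For Dirichlet polynomials the order $N^{1/2}$ is out of reach (see Konyagin and Queff\'elec \cite{KQ}). Indeed, when $y=N$, an inequality of Bohr shows that (\ref{sup}) is at least $\pi(N)$ for any signs. Hal\'asz proved that random signs attain this order (see \cite{Q}). For general $y$, if $(\e_n)$ are independent Rademacher variables and $N\ge16$, the Kahane--Salem--Zygmund inequality \cite{K} gives
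\begin{equation}\label{ksz}
\E\sup_{t\in\R}\Big|\sum_{n\in S(N,y)}\e_n n^{-it}\Big|
\le C\big(\pi(y)\Psi(N,y)\log\log N\big)^{1/2}.
\end{equation}
Finer estimates, and versions with weights, are due to Lifshits and Weber \cite{LW1}, \cite{LW2} and to Weber \cite{W}.

These random polynomials are the basic extremal examples of the theory. The Sidon constant, that is the largest ratio of $\sum_{n\le N}|c_n|$ to $\sup_t|\sum_{n\le N}c_nn^{-it}|$, equals
\begin{equation}\label{sidon}
N^{1/2}\exp\Big\{-\big(2^{-1/2}+o(1)\big)(\log N\log\log N)^{1/2}\Big\}.
\end{equation}
The upper bound is proved in \cite{DFOOS}. The lower bound of de la Bret\`eche \cite{B}, and its refinement by Brevig \cite{Br}, rest on (\ref{ksz}).

Lifshits and Weber pointed out in \cite{LW1} that no explicit example of Rudin--Shapiro type was known in this setting, and they recall the connection in \cite{LW2}. The closest deterministic results we know are the following. Maurizi and Queff\'elec \cite{MQ} built Dirichlet polynomials from chains of Walsh matrices, a device going back to Bohnenblust and Hille \cite{BH}; see also \cite{PR} for multilinear forms. Such a chain reaches only the monomials that take one variable from each of $m$ prescribed groups, an exponentially small fraction of all monomials of degree $m$. For $y=N$, a theorem of Montgomery and Vaughan \cite{MV} shows that the complex coefficients $e^{2i\pi n\sqrt2}$ attain Hal\'asz's order.

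Our main result gives one explicit sequence of signs which serves for the whole set $S(N,y)$, and for all $N$ and $y$ at once. The function $n^{-it}$ may be replaced by any multiplicative function bounded by $1$.

\begin{thm}\label{t1}
There is an explicit sequence $r(n)=\pm1$, whose $n$-th term can be computed in $C\,P^+(n)(\log 2n)^C$ bit operations, such that the following holds for every multiplicative function $f$ with $|f|\le1$. For all $2\le y\le N$,
\begin{equation}\label{main}
\Big|\sum_{n\in S(N,y)}r(n)f(n)\Big|\le C(\log N)^{14}\big(\pi(y)\Psi(N,y)\big)^{1/2}.
\end{equation}
If in addition $y\ge N^{4/5}$, then
\begin{equation}\label{main2}
\Big|\sum_{n\in S(N,y)}r(n)f(n)\Big|\le C\Big(\frac{N\pi(y)}{\log N}\Big)^{1/2}.
\end{equation}
\end{thm}

\begin{rem}\rm
For the polynomial in (\ref{sup}), the ratio defining the Sidon constant is therefore at least $c(\log N)^{-14}(\Psi(N,y)/\pi(y))^{1/2}$. This is what (\ref{ksz}) gives, up to a power of $\log N$. In particular the usual choice $\log y=(\frac12\log N\log\log N)^{1/2}$ yields explicit polynomials with coefficients $0,\pm1$ that attain (\ref{sidon}).
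\end{rem}

\begin{rem}\rm
The right side of (\ref{main2}) is the exact order of the average in (\ref{ksz}) in that range (\cite{LW1}, Theorem 1.1). For $y=N$, summation by parts gives
$$
\sup_{t\in\R}\Big|\sum_{n\le N}r(n)n^{-\sigma-it}\Big|\le C_\sigma\frac{N^{1-\sigma}}{\log N},\qquad 0\le\sigma<1.
$$
By Bohr's inequality no choice of signs gives a smaller order.
\end{rem}

\begin{rem}\label{r3}\rm
For all $2\le y\le N$ the average in (\ref{ksz}) is at least
$$
c(\log N)^{-3/2}\big(\pi(y)\Psi(N,y)\big)^{1/2},
$$
as we check in Section 3. So (\ref{main}) loses only a power of $\log N$ against random signs. The exponent $14$ has not been optimized, and we do not know whether the loss can be removed entirely.
\end{rem}

Section 3 contains two further applications of the method. Theorem \ref{t2} treats the weighted polynomials of \cite{LW2} for every non-negative multiplicative weight, with no growth condition. Theorem \ref{t3} treats homogeneous polynomials of degree $m$ in $k$ variables. When $k\ge m^{40}$, our signs are better than random signs by a factor at least $c\,m^{1/4}$. There, as in the classical Rudin--Shapiro theorem, the gain over randomness is unbounded.

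\section{Proof of Theorem \ref{t1}.}

We first extend the Rudin--Shapiro rule to the paths of an arbitrary acyclic graph. This gives an inequality for special weights, dictated by the orders of Hadamard matrices. A packing argument then allows arbitrary weights. The error must be $1+O(1/L)$ per step on paths of length $L$, since a fixed factor per step would accumulate exponentially. Finally we encode integers as paths.

The orthogonality argument of Step 1 descends from \cite{BH} and \cite{R}. Two ideas are borrowed from data compression. The update of an integer state by Euclidean division is in the spirit of \cite{D}, and the stopping rule of Step 3 is that of Tunstall \cite{Tu}. The density of Hadamard orders is also used in \cite{PR}.
\medskip

{\bf Step 1. Signs on paths.}
A {\it network} is a finite directed graph without directed cycles, with a marked vertex $o$ that no edge enters. Multiple edges are allowed. The edges are numbered, and all ties below are broken lexicographically. A vertex is {\it terminal} if no edge leaves it.

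Suppose that each non-terminal vertex $v$ carries a Hadamard matrix $H_v$, that is a square matrix of signs with orthogonal rows. Its order $h_v$ must be at least the number of edges leaving $v$. These edges label the first rows, and $0,\dots,h_v-1$ label the columns. If $e$ leaves $v$, write $h(e)=h_v$. Define integers recursively by
$$
\mu_o=1,\qquad \mu_e=\lceil\mu_v/h_v\rceil\quad(e\text{ leaves }v),\qquad
\mu_u=\sum_{e\text{ enters }u}\mu_e\quad(u\ne o).
$$
Let $s_e$ be the sum of $\mu_{e'}$ over the edges $e'$ which precede $e$ and enter the same vertex.

We travel along a path $\gamma$ from $o$ carrying an integer $x$, initially $0$. On leaving $v$ by $e$, we write $x=h_vq+\rho$ with $0\le\rho<h_v$, and then
\begin{equation}\label{rule}
\text{record the sign }H_v(e,\rho)\quad\text{and replace $x$ by }s_e+q .
\end{equation}
By induction $0\le x<\mu_v$ whenever we are at $v$. Let $r(\gamma)$ be the product of the recorded signs.
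\medskip

{\bf Example.} Take a chain of vertices, each joined to the next by two edges labelled $0$ and $1$, and let $H_v(e,\rho)=(-1)^{e\rho}$. Then $x$ is the last label read. The path with labels $x_1,x_2,\dots$ gets the sign $(-1)^{x_1x_2+x_2x_3+\cdots}$, which is the Rudin--Shapiro sign.

\begin{lem}\label{paths}
Let $z_e$ be complex numbers with $|z_e|\le1$, and let $\phi$ be a function on the terminal vertices. Summing over all paths $\gamma$ from $o$ to a terminal vertex $v(\gamma)$, we have
$$
\Big|\sum_\gamma r(\gamma)\,\phi(v(\gamma))\prod_{e\in\gamma}\frac{z_e}{h(e)^{1/2}}\Big|^2
\le\sum_{v\ {\rm terminal}}\mu_v|\phi(v)|^2 .
$$
Moreover $\sum_{v\ {\rm terminal}}\mu_v\le1+E$, where $E$ is the number of edges.
\end{lem}

{\bf Proof.}
Let $\psi_v(x)$ be the sum of $r(\gamma)\prod_{e\in\gamma}z_eh(e)^{-1/2}$ over the paths which arrive at $v$ carrying $x$. Thus $\psi_o(0)=1$, and $\psi_v$ vanishes outside $[0,\mu_v)$. For $e$ leaving $v$ put
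$$
\psi_e(q)=z_eh_v^{-1/2}\sum_{\rho=0}^{h_v-1}H_v(e,\rho)\,\psi_v(h_vq+\rho),\qquad0\le q<\mu_e .
$$
By (\ref{rule}), $\psi_u(s_e+q)=\psi_e(q)$ if $e$ enters $u$, and the intervals $[s_e,s_e+\mu_e)$ partition $[0,\mu_u)$. Also $h_v^{-1/2}H_v$ is an orthogonal matrix. Hence, in Euclidean norms,
$$
\|\psi_u\|^2=\sum_{e\text{ enters }u}\|\psi_e\|^2\quad(u\neq o),\qquad
\sum_{e\text{ leaves }v}\|\psi_e\|^2\le\|\psi_v\|^2 .
$$
It follows that
$$
\sum_v\|\psi_v\|^2=1+\sum_e\|\psi_e\|^2\le1+\sum_{v\text{ non-terminal}}\|\psi_v\|^2 .
$$
So $\sum_{v\text{ terminal}}\|\psi_v\|^2\le1$. The sum to be estimated is $\sum_{v\text{ terminal}}\phi(v)\sum_x\psi_v(x)$, and the Cauchy--Schwarz inequality gives the first claim.

Since $\mu_e\le1+\mu_v/h_v$ and at most $h_v$ edges leave $v$, we also have
$$
\sum_v\mu_v=1+\sum_e\mu_e\le1+E+\sum_{v\text{ non-terminal}}\mu_v .
$$
This is the second claim.
\cqfd

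{\bf Step 2. Packing.}
Call an integer {\it admissible} if it is a power of $2$ or equals $2(p+1)$ for an odd prime $p$. The constructions of Sylvester and Paley \cite{P} give an explicit Hadamard matrix of each admissible order, and these are the matrices we use. By Huxley's theorem \cite{Hu}, $[x-x^{3/5},x]$ contains a prime for all large $x$. Hence the largest admissible integer not exceeding $x\ge1$ is at least
\begin{equation}\label{gap}
x\,(1-Cx^{-2/5}).
\end{equation}
Given an integer $L$, put $\kappa=1+4/L$, and let $M$ be the least power of $2$ with $M\ge L^{9/8}$.

\begin{lem}\label{pack}
There is an absolute constant $L_0\ge16$ with the following property. Let $L\ge L_0$ and $J\le L^6$, and let $w_1,\dots,w_J\in(0,L^{-4}]$ have sum at most $1$. Then $\{1,\dots,J\}$ can be split into at most $M-1$ classes $K$, with admissible integers $h_K\ge\#K$, so that
$$
Mh_Kw_j\le\kappa\qquad(j\in K).
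$$
\end{lem}

{\bf Proof.}
We form the classes greedily. Let $u_i$ be the largest weight left when the $i$-th class is to be formed. Let $h_i$ be the largest admissible integer not exceeding $\min\{\kappa/(Mu_i),\,2J\}$. The class consists of the $h_i$ largest remaining weights, or of all of them if fewer remain. Only the number of classes has to be checked.

Suppose there are at least $M$ classes. For $i\le M-1$ the $i$-th class is not the last, so it has exactly $h_i<J$ elements. As $(J,2J]$ contains a power of $2$, the minimum above is then $\kappa/(Mu_i)$. This number is at least $L^{23/8}/2$. By (\ref{gap}), if $L_0$ is large,
$$
h_iu_i\ge(1-1/L)\,\kappa/M\qquad(i\le M-1).
$$
The total weight of the $i$-th class is at least $h_iu_{i+1}$. Using $x\ge1+\log x$ and $h_{M-1}/h_1\le L^6$, we get for large $L_0$
\begin{align*}
1&\ge\Big(1-\frac1L\Big)\frac{\kappa}{M}\sum_{i=1}^{M-2}\frac{h_i}{h_{i+1}}
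\ge\Big(1-\frac1L\Big)\frac{\kappa}{M}\,(M-2-6\log L)\\
&\ge\Big(1-\frac1L\Big)^2\Big(1+\frac4L\Big)>1,
\end{align*}
a contradiction.
\cqfd

{\bf Step 3. Arbitrary weights.}
For numbers $a_e$ attached to the edges, write $a(\gamma)=\prod_{e\in\gamma}a_e$.

\begin{prop}\label{net}
Consider a network with $V$ vertices and a terminal vertex $\omega\ne o$. Let $\Gamma$ be the set of paths from $o$ to $\omega$. Assume that at most $L$ edges leave each vertex, and that each path of $\Gamma$ has at most $L$ edges. Then for any weights $a_e\ge0$ there are signs $r(\gamma)$ such that, whenever $|z_e|\le1$,
$$
\Big|\sum_{\gamma\in\Gamma}r(\gamma)a(\gamma)z(\gamma)\Big|
\le CL^5V^{1/2}\Big(\sum_{\gamma\in\Gamma}a(\gamma)^2\Big)^{1/2}.
$$
Each sign is computed from the numbers $a_e^2$ by $CVL^C$ arithmetic operations and comparisons.
\end{prop}

{\bf Proof.}
If $L<L_0$, then $\#\Gamma\le L_0^{L_0}$ and all signs may be taken equal to $1$. Let $L\ge L_0$. Give the sign $1$ to paths of weight zero; we may assume that some path has positive weight. Delete the edges of weight zero, and then everything that lies on no path from $o$ to $\omega$.

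Let $Z_v$ be the sum of $a(\gamma)^2$ over the paths from $v$ to $\omega$, and let $\ell(v)\le L$ be the greatest length of such a path. Thus $Z_\omega=1$ and $\ell(\omega)=0$. For a path $\beta$ from $v$ to $u$ put
$$
w(\beta)=a(\beta)^2Z_u/Z_v .
$$
This quantity is multiplicative under concatenation, and its sum over the edges leaving $v\ne\omega$ is $1$. So $w(\beta)$ is the probability that a Markov chain started at $v$ begins with $\beta$.

Run this chain from $v\ne\omega$, and stop as soon as the path $\beta$ travelled satisfies $w(\beta)\le L^{-4}$ or reaches $\omega$. Call the possible outcomes the {\it stages} from $v$. Their probabilities sum to $1$, and every path of $\Gamma$ splits uniquely into stages.

Removing the last edge of a stage leaves a path of length less than $L$ and of probability greater than $L^{-4}$. There are at most $L^4$ such paths from $v$ of each length. Hence there are at most $L\cdot L^4\cdot L=L^6$ stages from $v$.

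Put $w'(\beta)=L^{-4}w(\beta)$ if the stage $\beta$ ends at $\omega$, and $w'(\beta)=w(\beta)$ otherwise. For each $v\ne\omega$ apply Lemma \ref{pack} to the weights $w'(\beta)$ of the stages from $v$. Form a new network on the old vertices together with the pairs $(v,K)$, where $K$ is a class at $v$. Join $v$ to each $(v,K)$, and give $v$ the order $M$. For each $\beta\in K$ join $(v,K)$ to the end of $\beta$, and give $(v,K)$ the order $h_K$.

The new network has at most $2VL^6$ edges, and $\omega$ is its only terminal vertex. Its paths from $o$ to $\omega$ correspond one to one to those of $\Gamma$. We define $r(\gamma)$ by the rule (\ref{rule}) in the new network.

Put the number $1$ on each edge from $v$ to $(v,K)$. On the edge representing a stage $\beta\in K$ from $v$ to $u$, put
$$
z(\beta)\big(Mh_K\,w'(\beta)\,\kappa^{\ell(u)-\ell(v)}\big)^{1/2}.
$$
Its modulus is at most $1$, because $\ell(u)\le\ell(v)-1$. In the product of Lemma \ref{paths} the orders cancel and the other factors telescope. What remains is
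$$
z(\gamma)\,a(\gamma)\,L^{-2}Z_o^{-1/2}\kappa^{-\ell(o)/2}.
$$
Since $\kappa^{\ell(o)/2}\le e^2$, that lemma bounds our sum by $e^2L^2Z_o^{1/2}(1+2VL^6)^{1/2}$, as required.

The numbers $Z_v$, the stages, the classes and the integers $\mu_e,s_e$ are found with $CL^C$ operations per old vertex. This gives the last assertion.
\cqfd

{\bf Step 4. Monomials as paths.}
Fix $k,m\ge1$. A {\it dyadic interval} is the set of integers in $(2^ls,2^l(s+1)]$, where $l,s\ge0$ are integers. The network $G_{k,m}$ has as vertices the integers $0,1,\dots,k$, with $o=0$, the dyadic intervals contained in $[1,k]$, and one more vertex $\omega$. Its edges go
\begin{itemize}
\item from $i$ to $\omega$, and from $i$ to each maximal dyadic interval contained in $(i,k]$;
\item from each dyadic interval with at least two points to its two halves;
\item from the interval $\{j\}$ to the vertex $j$, by $m$ parallel edges labelled $1,\dots,m$.
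\end{itemize}
For $i<j$, exactly one path leads from $i$ to $\{j\}$ through intervals only. Hence the paths from $o$ to $\omega$ correspond one to one to the indices $\alpha\in\{0,\dots,m\}^k$. The path of $\alpha$ visits the vertices $j$ with $\alpha_j\ne0$ in increasing order, and enters $j$ by the edge labelled $\alpha_j$. Write $|\alpha|=\sum_j\alpha_j$.

A {\it counter} with $R$ states consists of a set of $R$ states, an initial state, and a rule. Given a state and an edge of $G_{k,m}$, the rule either forbids the edge or names the next state. The counter {\it accepts} $\alpha$ if the path of $\alpha$ meets no forbidden edge.

\begin{lem}\label{count}
Let $\A$ be the set accepted by a counter with $R$ states, and assume $|\alpha|\le m$ on $\A$. Let $a(\alpha)=\prod_ja_j(\alpha_j)$, where $a_j\ge0$ and $a_j(0)=1$. Then Proposition \ref{net} provides signs such that, for all functions $\zeta_j$ with $|\zeta_j|\le1$ and $\zeta_j(0)=1$,
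$$
\Big|\sum_{\alpha\in\A}r(\alpha)a(\alpha)\prod_j\zeta_j(\alpha_j)\Big|
\le C(m\log2k)^5(kR)^{1/2}\Big(\sum_{\alpha\in\A}a(\alpha)^2\Big)^{1/2}.
$$
\end{lem}

{\bf Proof.}
Take the network of pairs (vertex of $G_{k,m}$, state), with the edges that are not forbidden, and identify all the pairs containing $\omega$. It has at most $4kR$ vertices. Its paths from the initial pair to $\omega$ correspond to $\A$, and have at most $m(\log_2k+2)+1$ edges. At most $\max\{m,2\log_2k+3\}$ edges leave a vertex. So we may take $L=\lceil3m\log_22k\rceil$. Put $a_e=a_j(l)$ and $z_e=\zeta_j(l)$ on the edges from $\{j\}$ to $j$ labelled $l$, and $a_e=z_e=1$ elsewhere.
\cqfd

{\bf Step 5. Integers as paths.}
We use the following bound for partial sums of a Dirichlet polynomial \cite{BCQ}: for $X\ge1$,
\begin{equation}\label{trunc}
\sup_{t\in\R}\Big|\sum_{n\le X}c_nn^{-it}\Big|\le C\log(2X)\,\sup_{t\in\R}\Big|\sum_nc_nn^{-it}\Big| .
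\end{equation}

\begin{lem}\label{int}
Let $\nu\ge1$ and $0\le k'<k\le2^{\nu+1}$ be integers, and let $q_1,\dots,q_k$ be distinct primes in any order. Let $\F$ be the set of integers composed of these primes and divisible by some $q_j$ with $j>k'$. For any multiplicative $d\ge0$ there are explicit signs such that, for all $1\le X\le2^\nu$ and all multiplicative $f$ with $|f|\le1$,
$$
\Big|\sum_{n\in\F,\ n\le X}r(n)d(n)f(n)\Big|
\le C\nu^{12}k^{1/2}\Big(\sum_{n\in\F,\ n\le2^{\nu+1}}d(n)^2\Big)^{1/2}.
$$
\end{lem}

{\bf Proof.}
For $n=\prod q_j^{\alpha_j}$ put $g(n)=\sum_j\alpha_j\lfloor\nu\log_2q_j\rfloor$, and let $\A=\{n\in\F:g(n)\le\nu^2\}$. We have
$$
\nu|\alpha|\le g(n)\le\nu\log_2n\le g(n)+|\alpha| .
$$
Hence $|\alpha|\le\nu$ on $\A$, and
$$
\F\cap[1,2^\nu]\subset\A\subset\F\cap[1,2^{\nu+1}].
$$
The set $\A$ is accepted by a counter on $G_{k,\nu}$ with $\nu^2+1$ states. It stores the current value of $g$ and forbids it to exceed $\nu^2$. It also forbids the edges from $i$ to $\omega$ for $i\le k'$.

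Apply Lemma \ref{count} with $a_j(l)=d(q_j^l)$ and $\zeta_j(l)=f(q_j^l)q_j^{-ilt}$. We obtain
$$
\sup_{t\in\R}\Big|\sum_{n\in\A}r(n)d(n)f(n)n^{-it}\Big|\le C\nu^{11}k^{1/2}\Big(\sum_{n\in\A}d(n)^2\Big)^{1/2},
$$
and (\ref{trunc}) finishes the proof.
\cqfd

{\bf Step 6. Definition of the sequence.}
Put $r(1)=1$. For $n\ge2$ define $\nu$ and $j$ by $2^{\nu-1}<n\le2^\nu$ and $P^+(n)=p_j$. For this $\nu$ put
$$
k_0=0,\qquad k_{i+1}=k_i+\max\big\{1,\lfloor k_i/(2\nu+2)\rfloor\big\}.
$$

1) If $j\le2^{3\nu/4}$, choose $i$ with $k_i<j\le k_{i+1}$. Then $r(n)$ is the sign given by Lemma \ref{int} for $d\equiv1$, $k'=k_i$, $k=k_{i+1}$ and the primes $p_1,\dots,p_k$. Denote the corresponding set $\F$ by $\F_i$.

2) If $j>2^{3\nu/4}$, put $r(n)=W(j,n/p_j)$. Here $W(j,m)$ is the Walsh sign $(-1)^s$, where $s$ counts the binary positions at which both $j$ and $m-1$ have the digit $1$.

In the first case $k\le2j$, the network has at most $Cj\nu^2$ vertices, $L\le C\nu^2$, and the numbers $Z_v$ are integers not exceeding $2^{\nu+1}$. The integer $\lfloor\nu\log_2p\rfloor$ is read off the binary length of $p^\nu$. So the computation is exact and takes the stated time, including the factorization of $n$ and the listing of the primes.
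\medskip

{\bf Step 7. The estimates.}
We shall need the inequality
\begin{equation}\label{double}
\Psi(ax,y)\le Ca\,\Psi(x,y)\qquad(x\ge1,\ y\ge2,\ 1\le a\le y).
\end{equation}
It is trivial for $x<y$, and for $x\ge y$ it follows from Theorem 3 of \cite{HT}.

Put $\tau=\pi(y)$ and fix $\nu\ge1$ with $2^{\nu-1}<N$. Consider the sum of $r(n)f(n)$ over $n\in S(N,y)\cap(2^{\nu-1},2^\nu]$. Write it as $T'_\nu+T''_\nu$, according to cases 1) and 2).

We begin with $T'_\nu$. Let $\tau'=\min\{\tau,\lfloor2^{3\nu/4}\rfloor\}$. The condition $P^+(n)\le p_{\tau'}$ has a multiplicative indicator, which we absorb into $f$. Only the indices $i$ with $k_i<\tau'$ occur. If $k_*$ is the largest of the corresponding $k_{i+1}$, then
$$
0\le k_*-\tau'\le\frac{\tau'}{2\nu+2},\qquad
\sum_ik_{i+1}\le C\nu\sum_i(k_{i+1}-k_i)\le C\nu\tau' .
$$
The contribution of $\F_i$ is a difference of two sums covered by Lemma \ref{int}, and the sets $\F_i$ are disjoint. With $x=2^{\nu+1}$, the Cauchy--Schwarz inequality gives
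$$
|T'_\nu|\le C\nu^{12}\sum_i\big(k_{i+1}\,\#(\F_i\cap[1,x])\big)^{1/2}
\le C\nu^{13}\big(\tau'\,\Psi(x,p_{k_*})\big)^{1/2}.
$$
For $j\le k_*$, the number of elements of $S(x,p_{k_*})$ divisible by $p_j$ is $\Psi(x/p_j,p_{k_*})$. It is non-increasing in $j$, and its sum over $j\le k_*$ is at most $(\nu+1)\Psi(x,p_{k_*})$. Therefore
$$
\Psi(x,p_{k_*})-\Psi(x,p_{\tau'})\le\frac{k_*-\tau'}{k_*}\,(\nu+1)\Psi(x,p_{k_*})\le\frac12\Psi(x,p_{k_*}).
$$
Since $x<4N$, we deduce from (\ref{double}) that
\begin{equation}\label{T1}
|T'_\nu|\le C\nu^{13}\min\Big\{\big(\tau\Psi(N,y)\big)^{1/2},\ 2^{7\nu/8}\Big\}.
\end{equation}

The sum $T''_\nu$ is empty unless $\tau>2^{3\nu/4}$, which we now assume. If $j>2^{3\nu/4}$ and $p_jm\le2^\nu$, then $m<2^{\nu/4}<p_j$. So $T''_\nu$ is a difference of two sums of the form
$$
U(X)=\sum_{2^{3\nu/4}<j\le\tau}f(p_j)\sum_{m\le X/p_j}W(j,m)f(m),\qquad X\le2^\nu .
$$
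For $1\le l\le2^{\nu/4}$ let $I_l$ be the interval of those $j$ in this sum for which $\lfloor X/p_j\rfloor=l$. Choose $s$ with $l\le2^s<2l$. The functions $W(\cdot,m)$, $m\le l$, are orthogonal on any $2^s$ consecutive integers. Hence
$$
\sum_{j\in I_l}\Big|\sum_{m\le l}W(j,m)f(m)\Big|
\le\big(\#I_l\cdot(\#I_l+2l)\,l\big)^{1/2}\le(\#I_l+l)\,l^{1/2}.
$$
Summing over $l$ gives $|U(X)|\le\sum_{j\le\tau}(X/p_j)^{1/2}+2^{5\nu/8}$. As $p_j\ge cj\log2j$ and $2^{\nu/8}\le\tau^{1/6}$, we obtain
\begin{equation}\label{T2}
|T''_\nu|\le C\,2^{\nu/2}(\tau/\log2\tau)^{1/2}.
\end{equation}
Moreover $y>2^{3\nu/4}$, so Dickman's theorem and (\ref{double}) give $2^\nu\le C\Psi(2^\nu,y)\le C\Psi(N,y)$. Thus $|T''_\nu|\le C(\tau\Psi(N,y))^{1/2}$.

There are at most $C\log N$ values of $\nu$, so the last bound and (\ref{T1}) prove (\ref{main}). On the other hand, (\ref{T1}) and (\ref{T2}) bound the whole sum by
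$$
CN^{7/8}(\log N)^{13}+C(N\tau/\log2\tau)^{1/2}.
$$
For $y\ge N^{4/5}$ this gives (\ref{main2}).
\cqfd

\section{Other results}

Let $d\ge0$ be a multiplicative function, with $d(1)=1$. Put
$$
I_p(N)=\sum_{n\le N,\ p\mid n}d(n)^2,\qquad\Theta(N)=1+\sum_{p\le N}I_p(N)^{1/2}.
$$
Sums of a similar shape appear in the lower bounds of \cite{LW1} and \cite{LW2}. A factor $n^{-\sigma}$, or a condition $P^+(n)\le y$, can be included in $d$.

\begin{thm}\label{t2}
a) Upper bound. For every multiplicative $d\ge0$ there is an explicit sequence $r_d(n)=\pm1$ such that for all $N\ge2$
$$
\sup_{t\in\R}\Big|\sum_{n\le N}r_d(n)d(n)n^{-it}\Big|\le C(\log N)^{13}\,\Theta(4N).
$$

b) Lower bound. For all $N\ge2$,
$$
\E\sup_{t\in\R}\Big|\sum_{n\le N}\e_nd(n)n^{-it}\Big|\ge\frac{c\,\Theta(N)}{\log N}.
$$
For any $\delta>0$ and any choice of signs, the supremum is at least $c_\delta N^{-\delta}\Theta(N)$.

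None of the constants depends on $d$.
\end{thm}

Thus the explicit polynomial of length $N$ is bounded by $C(\log N)^{14}$ times the average supremum of the random polynomial of length $4N$.
\medskip

{\bf Proof of the upper bound.}
Put $r_d(1)=1$ and fix $\nu\ge1$. List the primes up to $2^\nu$ as $q_1,\dots,q_T$, so that the numbers $\theta_j=I_{q_j}(2^{\nu+1})^{1/2}$ are non-increasing. Use Lemma \ref{int} with $(k',k)=(0,1)$, and with $(k',k)=(2^i,\min\{2^{i+1},T\})$ for $1\le 2^i<T$. Every $n\in(2^{\nu-1},2^\nu]$ lies in exactly one of the resulting sets $\F$, and we take $r_d(n)$ from that set.

For the first set, the sum of $d(n)^2$ in Lemma \ref{int} is at most $\theta_1^2$. For the set with $k'=2^i$ it is at most $\sum_{k'<j\le k}\theta_j^2\le2^i\theta_{2^i}^2$. If $2^{\nu-1}<N$, the range $2^{\nu-1}<n\le\min\{2^\nu,N\}$ therefore contributes at most
$$
C\nu^{12}\Big(\theta_1+\sum_i2^i\theta_{2^i}\Big)\le C\nu^{12}\sum_{j\le T}\theta_j\le C\nu^{12}\Theta(4N).
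$$
It remains to sum over $\nu$.
\cqfd

{\bf Proof of the lower bound.}
Fix the signs, and let $Q(z)$ be the polynomial given by Bohr's correspondence. Its degree is at most $m=\lfloor\log_2N\rfloor$, and $\|Q\|_\infty\ge d(1)=1$. If $|z_j|=|u_j|=1$ for all $j$, then $|Q(z+\zeta u)|\le(1+|\zeta|)^m\|Q\|_\infty$. Cauchy's inequality on the circle $|\zeta|=1/m$, with a suitable $u$, gives the classical bound $\sum_j|\partial_jQ(z)|\le em\|Q\|_\infty$. Integrating over the torus, we get
$$
\sum_j\|z_j\partial_jQ\|_1\le em\|Q\|_\infty .
$$
In $z_j\partial_jQ$, the term of index $n$ is multiplied by the exponent of $p_j$ in $n$. For random signs, Khintchine's inequality gives $\E\|z_j\partial_jQ\|_1\ge cI_{p_j}(N)^{1/2}$. This proves the first claim.

Helson's inequality \cite{He} states that the $L^1$ norm on the torus corresponding to $\sum c_nn^{-s}$ is at least $(\sum|c_n|^2/{\rm div}(n))^{1/2}$, where ${\rm div}(n)$ is the number of divisors of $n$. Since ${\rm div}(n)\le C_\delta n^{\delta}$, we have $\|z_j\partial_jQ\|_1\ge c_\delta N^{-\delta/2}I_{p_j}(N)^{1/2}$ for all signs. This proves the second claim.
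\cqfd

If $d$ is the indicator of $P^+(n)\le y$, then (\ref{double}) gives
$$
\Theta(N)\ge\pi(y)\Psi(N/y,y)^{1/2}\ge c\big(\pi(y)\Psi(N,y)/\log y\big)^{1/2},
$$
which justifies Remark \ref{r3}. Theorem \ref{t2} and Bohr's formula for the abscissa of uniform convergence $\sigma_u$ (see \cite{Q}) also give the following.

\begin{cor}
Let $d\ge0$ be multiplicative. Among all series $\sum\pm d(n)n^{-s}$, the least value of $\max\{\sigma_u,0\}$ is $\limsup_{N\to\infty}\log\Theta(N)/\log N$. It is attained by the signs $r_d(n)$.
\end{cor}

We turn to the integers with exactly $m$ prime factors, counted with multiplicity, all at most $p_k$. They correspond to the
$$
D=\binom{k+m-1}{m}
$$
monomials $z^\alpha$ of degree $m$ in $k$ variables. Below, $\|\cdot\|_\infty$ is the supremum over the unit polydisc. The Kahane--Salem--Zygmund inequality bounds the average supremum for random signs by $C(kD\log m)^{1/2}$.

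\begin{thm}\label{t3}
Let $k,m\ge2$.

a) Upper bound. There are signs $r(\alpha)$, each computable in time polynomial in $k$ and $m$, such that
$$
\Big\|\sum_{|\alpha|=m}r(\alpha)z^\alpha\Big\|_\infty\le
\begin{cases}
C\,m^{-1/4}(kD)^{1/2},&\text{if }k\ge m^{40},\\[2pt]
C\,m^{6}(kD)^{1/2},&\text{if }k<m^{40}.
\end{cases}
$$

b) Lower bound. If $k\ge m^{40}$, then
$$
\E\Big\|\sum_{|\alpha|=m}\e_\alpha z^\alpha\Big\|_\infty\ge c\,(kD)^{1/2}.
$$
\end{thm}

\begin{rem}\rm
Pellegrino and Teixeira (\cite{PT}, Theorem A) proved that the $\ell^{2m/(m+1)}$ norm of the coefficients of an $m$-homogeneous polynomial is at most $Cm^C$ times its supremum. As $D\ge(k/m)^m$, every choice of signs has supremum at least $cm^{-C}(kD)^{1/2}$. So a) is optimal up to a power of $m$. Using random unitary matrices, they also bound the Sidon constant of these monomials from below by $c(k^{m-1}/m!)^{1/2}$ for $k\ge m^2$ (\cite{PT}, Theorem C). For $k\ge m^{40}$, part a) improves this by a factor of order $m^{1/4}$, with coefficients $\pm1$.
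\end{rem}

{\bf Proof of the upper bound.}
We distinguish two cases.
\smallskip

{\bf Case 1.} $k<m^{40}$. A counter with $m+1$ states accepts the set $\{|\alpha|=m\}$. Lemma \ref{count} gives the bound $C(m\log2k)^5(kmD)^{1/2}\le Cm^6(kD)^{1/2}$.
\smallskip

{\bf Case 2.} $k\ge m^{40}$. Put $L=\lfloor k^{1/12}\rfloor\ge m$, with $\kappa$ and $M$ as in Step 2. We may assume $L\ge L_0$, since otherwise $k$ and $m$ are bounded. Let $b$ be the power of $2$ with $k/(2L^5)<b\le k/L^5$, and put $B=\lceil k/b\rceil$ and $\lambda=m/B$. Then
$$
L^5\le B\le2L^5,\qquad\lambda\le L^{-4},\qquad BM\le b,\qquad bB\le k(1+L^{-5}).
$$
Cut the variables into $B$ consecutive blocks of length $b$, the last one possibly shorter. Write the polynomial as $Q_1+Q_2$, where $Q_1$ contains the monomials whose $m$ factors lie in $m$ different blocks.

For $Q_1$ we use Lemma \ref{paths} directly. Apply Lemma \ref{pack} once, to the weights
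$$
w_g=\lambda(1-\lambda)^{g-1},\qquad1\le g\le B .
$$
Build a network with vertices $o=v_{0,0}$ and $u_{l,j},v_{l,j}$ for $1\le l\le m$, $1\le j\le B$, together with the pairs $(v_{l,i},K)$, where $l<m$ and $K$ is a class. The edges and orders are as follows.
\begin{itemize}
\item For $l<m$, the vertex $v_{l,i}$ has order $M$ and is joined to each $(v_{l,i},K)$. These edges carry the number $1$.
\item The vertex $(v_{l,i},K)$ has order $h_K$. It is joined to $u_{l+1,i+g}$ for each $g\in K$ with $i+g\le B$. This edge carries $(Mh_Kw_g/\kappa)^{1/2}\le1$.
\item The vertex $u_{l,j}$ has order $b$. It is joined to $v_{l,j}$ by one edge for each variable of the $j$-th block. This edge carries that variable.
\end{itemize}
The paths from $o$ to the vertices $v_{m,j}$ correspond one to one to the monomials of $Q_1$. We take their signs from (\ref{rule}).

We claim that $\mu_v\le b$ for all $v=v_{l,j}$. This holds for $l=0$. Suppose it holds for $l$. Each gap $g$ occurs at most once among the edges entering $u=u_{l+1,j}$, and $M$ divides $b$. Hence
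$$
\mu_u\le\sum_K\#K\,\Big\lceil\frac{b}{Mh_K}\Big\rceil\le B+(M-1)\frac bM\le b .
$$
So $\mu_e\le1$ for each of the at most $b$ edges leaving $u$, and the claim holds for $l+1$.

Take $\phi(v_{m,j})=(1-\lambda)^{(B-j)/2}$, and $\phi=0$ at all other terminal vertices. Then $\sum\mu_v|\phi(v)|^2\le b/\lambda$. The gaps along a path ending at $v_{m,j}$ add up to $j$. So in Lemma \ref{paths} every monomial of $Q_1$ receives the same factor
$$
\big(\lambda^m(1-\lambda)^{B-m}(\kappa b)^{-m}\big)^{1/2}.
$$
We have $\kappa^m\le e^4$ and $(1-\lambda)^{m-B}=(1+\frac m{B-m})^{B-m}\le e^m$. By Stirling's formula,
\begin{equation}\label{Q1}
\|Q_1\|_\infty^2\le e^{m+4}\Big(\frac{bB}{m}\Big)^{m+1}
\le C\,\frac km\Big(\frac{ek}{m}\Big)^m
\le C\,\frac{k}{m^{1/2}}\,\frac{k^m}{m!}\le C\,\frac{kD}{m^{1/2}} .
\end{equation}

Every monomial of $Q_2$ is divisible by a quadratic monomial taken from a single block. There are at most $kb$ of those, so the number of monomials of $Q_2$ is at most
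$$
kb\binom{k+m-3}{m-2}\le kb\,\frac{m^2D}{k^2}\le m^2L^{-5}D .
$$
These monomials are accepted by a counter on $G_{k,m}$ with $2(m+1)$ states, which stores the current degree and one flag. The flag is raised on an edge with label at least $2$. It is also raised on an edge from $i\ge1$ to an interval inside the block of $i$. Since $b$ is a power of $2$, a dyadic interval in $(i,k]$ is either inside that block or disjoint from it. The degree may not exceed $m$, and an edge to $\omega$ is allowed only with degree $m$ and the flag raised. Lemma \ref{count} gives signs with
$$
\|Q_2\|_\infty\le C\,m^{13/2}(\log2k)^5L^{-5/2}(kD)^{1/2}\le C\,m^{-1/4}(kD)^{1/2},
$$
because $m^{27/4}\le k^{27/160}$, $L^{5/2}\ge ck^{5/24}$ and $27/160<5/24$. Together with (\ref{Q1}), this proves a).
\cqfd

{\bf Proof of the lower bound.}
We use Sudakov's minoration for Rademacher processes (\cite{T}, Chapter 5). If the points of a finite set $T\subset[-1,1]^D$ are at mutual Euclidean distances at least $a$, then
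$$
\E\max_{x\in T}\Big|\sum_i\e_ix_i\Big|\ge c\min\big\{a(\log\#T)^{1/2},\,a^2\big\}.
$$
By Hoeffding's inequality and a greedy choice, there are at least $e^{k/8}/2$ vectors $u\in\{-1,1\}^k$ whose mutual scalar products have modulus at most $k/2$. For two of them put $\xi_j=u_ju'_j$. We have $(\sum_j\xi_j)^m/m!=\sum_{|\alpha|=m}\xi^\alpha/\alpha!$, and $\alpha!=1$ for all but at most $m^2D/k$ indices. Hence
$$
\Big|\sum_{|\alpha|=m}\xi^\alpha\Big|\le\frac{(k/2)^m}{m!}+\frac{m^2D}{k}\le\frac D2 .
$$
So the vectors $(u^\alpha)_{|\alpha|=m}$ are at mutual distances at least $D^{1/2}$. The average supremum is therefore at least $c\min\{(kD)^{1/2},D\}=c(kD)^{1/2}$.
\cqfd

\end{document}
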